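# Adversarial Training Can Provably Need Non-Robust Features: An Exponential Separation Under Structured Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-robust features are usually regarded as the cause of adversarial examples, and adversarial training as a way to discard them. We prove that they can be what makes robust learning computationally possible. We study patch data in which the label is a long composition of robust features, while faint non-robust features reveal its intermediate values. The model includes every function in $\mathsf{NC}^1$. We train all layers of a deep gated linear network together, on the label alone. First, we show that adversarial training with a one-step gradient attack achieves worst-case robustness in polynomial time, at every radius below the information-theoretic limit. Standard training on the same data has robust accuracy zero. Second, if the non-robust features are deleted, then no polynomial-time algorithm learns a robust classifier, under standard cryptographic assumptions. Third, if the one-step attack is replaced by the exact optimizer of the same attack objective, robust accuracy stays zero for exponentially many steps. A weak attack turns non-robust features into supervision for the hidden layers, and an exact attack destroys this supervision.

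## 1 Introduction

Neural networks can be fooled by small perturbations of their inputs (Szegedy et al., 2014), and the main defense is adversarial training (Goodfellow et al., 2015; Madry et al., 2018). An influential explanation is that data contain robust features, which survive perturbation, and non-robust features, which are predictive but easily overwritten (Tsipras et al., 2019; Ilyas et al., 2019).

Li and Li (2025) developed this explanation into an analysis of training dynamics. In their patch model, adversarial training has two phases. The network first picks up some non-robust features. The attack then stops their growth, and the robust features take over. Their attack is one clipped gradient step, which they present as a tractable approximation to the exact attack.

In this account the first phase is a detour. One would expect that deleting the non-robust features, or attacking them more strongly, could only help. We ask whether this is so.

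> **Q1:** *Can adversarial training learn a robust classifier that no efficient algorithm can learn from the robust features alone?*
>
> **Q2:** *Can training against a weak attack succeed where training against the exact attack fails?*

The answer to both questions is yes. We make one main change to the data model of Li and Li: a non-robust feature may reveal an *intermediate value* in the computation of the label. Our results are as follows.

- One-step adversarial training *learns a worst-case robust classifier in polynomial time*, at any depth and for any distribution of the contexts that drive the computation (Theorem 4.2). It uses no curriculum, layerwise schedule or auxiliary loss. Standard training is never robust when the non-robust features are dense (Theorem 4.1).
- *The non-robust features are necessary.* Deleting them, even from a vanishing fraction of the patches, makes robust learning intractable for every algorithm, assuming pseudorandom functions in $\mathsf{NC}^1$. For statistical query algorithms the bound is exponential and unconditional (Theorem 4.3).
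- *The exact attack is exponentially worse.* With the same network, loss and learning rate, it leaves robust accuracy at zero for exponentially many steps (Theorem 4.4).

### 1.1 Related Works

**Theory of Adversarial Training.** Allen-Zhu and Li (2021) and Li and Li (2025) study two-layer networks on data whose robust features are easy to learn directly. Gao et al. (2019) treat deep networks in the kernel regime and bound the loss against the training attack. Charles et al. (2019) show that adversarial training of linear classifiers can reach a large margin exponentially faster than standard training. Our guarantee is against all perturbations, for networks of any depth, and for a class that is intractable from its robust features. The practical benefit of weak attacks is known (Y. Wang et al., 2019; Zhang et al., 2020). We know of no earlier exponential separation in their favor.

**Computational Barriers to Robustness.** Bubeck et al. (2019) and Degwekar et al. (2019) construct tasks where a fragile feature makes standard learning easy while robust learning remains hard. Our hardness proof follows this pattern and uses the classical arguments of Kearns and Valiant (1994) and Kearns (1998). What is new is that ordinary adversarial training crosses the barrier when more fragile features are present.

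**Learning from Intermediate Values.** Intermediate supervision makes hard compositions learnable (Wies et al., 2023), and so does easy-to-hard data for products of permutations (Z. Wang et al., 2025). Closest in spirit is the internalization of chains of thought by removing them in stages (Deng et al., 2024), proved for parities by Huang et al. (2026) and Tsilivis et al. (2026). In those works the designer supplies the intermediate targets or the curriculum. Here the intermediate values are unmarked parts of the input, and a fixed attack does the work.

## 2 Problem Setup

### 2.1 Notations

We write $[k]=\{1,\dots,k\}$ and $e_j$ for standard basis vectors. The map $\operatorname{clip}_r$ truncates each coordinate to $[-r,r]$, and $\operatorname{sign}(0)=0$.

The perturbation radius is $\epsilon\in(0,1/2)$, and $\gamma=1-2\epsilon$. A network $F$ is *robustly correct* at $(X,y)$ if $F_y(X+\Delta)>F_j(X+\Delta)$ for all $j\ne y$ and all $\|\Delta\|_\infty\le\epsilon$. Its *robust accuracy* is the probability of this event.

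### 2.2 Data Distribution

**Definition 2.1 (Robust and Non-robust Features).** Let $k\ge2$, and let $u_1,\dots,u_k,v_1,\dots,v_k\in\mathbb R^d$ be orthonormal. Each robust feature $u_s$ is a standard basis vector. Each non-robust feature $v_s$ has $M\ge1$ nonzero entries, all equal to $\pm M^{-1/2}$. Put
$$R=\epsilon\sqrt M,\qquad L=\max\{1,R\}.$$

An adversary can change the coefficient of $u_s$ by at most $\epsilon$, and that of $v_s$ by at most $R$.

**Definition 2.2 (Compositional Patch Data).** Let $P\ge2$. Fix unknown permutations $\pi_{p,a}$ of $[k]$, for $p\in[P]$ and $a\in[n]$. A sample $(X,y)\sim\mathcal D$ is generated as follows.

1. Draw contexts $\mathbf a=(a_1,\dots,a_P)$ from an arbitrary distribution on $[n]^P$. Independently, draw $s_0$ uniformly from $[k]$.
2. Set $s_p=\pi_{p,a_p}(s_{p-1})$ for $p\in[P]$. The label is $y=s_P$.
3. Draw amplitudes $\beta_1,\dots,\beta_P\in[0,R/2]$ from any joint law with $\mathbb E[\beta_p\mid\mathbf a,s_0]=\beta>0$.
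4. Set $x_0=u_{s_0}$ and $x_p=\beta_pv_{s_p}$ for $p\in[P]$. The input is $X=(x_0,\dots,x_P,e_{a_1},\dots,e_{a_P})$.

The adversary may perturb every coordinate of $X$. The patch $x_0$ and the contexts are robust, and they determine the label. The patches $x_1,\dots,x_P$ can be erased or negated. The *purified input* $X^\circ$ is $X$ with these patches set to zero.

**Regarding the model.** With identity permutations, we get a noiseless version of the data of Li and Li, with $u_y$ in one patch and $v_y$ in the others. Amplitudes may vanish. For example, each input may contain just one non-robust feature, in a uniformly random patch.

**Regarding the radius.** The range $\epsilon<1/2$ is optimal. The purified input with $x_0=\frac12\sum_su_s$ is within $\ell_\infty$ distance $1/2$ of every input with the same contexts. So robust accuracy at radius $1/2$ is at most $1/k$.

### 2.3 Network Learner

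We use a deep gated linear network, a variant of the input-switched networks of Foerster et al. (2017). A fixed gate selects the largest coordinate $\hat a_p$ of the $p$-th context vector, and
$$h_0=B_0x_0,\qquad h_p=A_{p,\hat a_p}h_{p-1}+B_px_p,\qquad F(X)=h_P.$$
Here $h_p\in\mathbb R^d$ for $p<P$, and $h_P\in\mathbb R^k$. All entries of all matrices $A_{p,a}$ and $B_p$ are trained. Since $\epsilon<1/2$, perturbations do not change the gates.

### 2.4 Standard Training

**Training Objective.** We use the one-versus-all loss
$$\ell(F,y)=(1-F_y)_++\sum_{j\ne y}F_j^2,$$
taking the derivative of the hinge to be zero at its kink.

**Network Initialization.** Set every $A_{p,a}=0$ and $B_P=0$. For $p<P$, set $B_p=\sigma Q_p$, where $\sigma\in(0,1]$ and the $Q_p$ are arbitrary orthogonal matrices. This uses no knowledge of the features or the permutations.

**Training Algorithm.** Each step draws a fresh sample and updates every matrix $W$ by
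$$W\leftarrow\operatorname{Proj}\big(W-\eta\nabla_W\ell(F(X),y)\big).$$
The map $\operatorname{Proj}$ clips singular values at $1$, as in stable recurrent models (Miller and Hardt, 2019). We write $F^{(t)}$ for the network after $t$ steps.

### 2.5 Adversarial Training

Adversarial training makes the same update at a perturbed input $\widetilde X$, which is held fixed during differentiation. Following Li and Li, the attack objective is $-F_y$. We compare two attacks:
$$\text{one-step: }\ \widetilde X=X-\operatorname{clip}_\epsilon(\tilde\eta\nabla_XF_y),\qquad\quad \text{exact: }\ \widetilde X=X-\epsilon\operatorname{sign}(\nabla_XF_y).$$

The first is their attack, with step size $\tilde\eta$. The second maximizes $-F_y$ exactly, because $F$ is affine on the perturbation ball. It is also the output of signed PGD started at $X$ with total step length at least $\epsilon$.

## 3 Warm Up: A Weak Attack Creates a Regression Problem

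Let $g_q=\nabla_{x_q}F_y$. This vector depends only on the weights, the contexts and the label, and $F_y=\sum_q\langle g_q,x_q\rangle$.

**Proposition 3.1 (Non-robust Features Become Targets).** *Suppose the one-step attack is not clipped on patches $1,\dots,P$. With $\widetilde X$ held fixed, the weight gradient of $F_y(\widetilde X)$ equals that of*
$$\langle g_0,\tilde x_0\rangle-\frac1{2\tilde\eta}\sum_{q=1}^P\|\tilde\eta g_q-x_q\|_2^2 .$$

*Proof.* Since $\tilde x_q=x_q-\tilde\eta g_q$ for $q\ge1$, both gradients equal $\sum_{q\ge0}(\partial g_q/\partial W)^\top\tilde x_q$. ∎

This is the familiar link between attacks and gradient penalties (Lyu et al., 2015), with the square completed. It says that the backward pass is trained to predict each non-robust feature from the label and the contexts. Every layer thus receives its own target. The optimal $g_q$ has size of order $1/\tilde\eta$, which for large $\tilde\eta$ is too small to harm robustness.

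Without an attack, the $q$-th term is $\langle g_q,x_q\rangle$, which rewards large sensitivity. With the exact attack, it is $\langle g_q,x_q\rangle-\epsilon\|g_q\|_1$. This is maximized at $g_q=0$ whatever the feature is.

The regression problem is a nonconvex problem of depth $P$. Our main task is to show that stochastic gradient descent solves it in polynomial time.

## 4 Main Results

**Theorem 4.1 (Standard Training Is Never Robust).** *Suppose the non-robust features are dense, in the sense that $\beta_p\ge1$ always. Run standard training with any positive step sizes. Weight decay is allowed, meaning that the update may use $(1-\mu_t)W$ in place of its first term, for any $\mu_t\in[0,1)$. Then:*

- *Standard accuracy is one as soon as every label has been seen.*
- *Robust accuracy is zero at all times. The model-independent perturbation that negates $x_1,\dots,x_P$ always succeeds.*

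The next theorem is our main result.

**Theorem 4.2 (One-Step Adversarial Training Learns Every Composition Robustly).** *Let $\tilde\eta\ge8PL^2/(\epsilon\gamma)$ and $\delta\in(0,1)$. There are $T_0$ and $\eta_0$, with $T_0$ and $1/\eta_0$ bounded by a fixed polynomial in $k,n,P,\tilde\eta,1/\beta,1/\sigma,1/\delta$, such that the following holds for every distribution in Definition 2.2.*

*Run one-step adversarial training with $\eta\le\eta_0$. Stop at a uniformly random time $\tau\in\{0,\dots,T-1\}$, where $T=\lceil T_0/\eta\rceil$. With probability at least $1-\delta$ over training and a fresh test point $(X,y)$:*

- *The prediction is robust. For all $\|\Delta\|_\infty\le\epsilon$ and $j\ne y$,*
$$F^{(\tau)}_y(X+\Delta)-F^{(\tau)}_j(X+\Delta)\ge\gamma/4.$$
- *Robust features are learned. The same bound holds with $X^\circ$ in place of $X$.*
- *Non-robust features can be reconstructed. For every $q\in[P]$, the vector $\tilde\eta\nabla_{x_q}F_y^{(\tau)}(X^\circ)$ equals $v_{s_q}$ times a number in $[\beta/2,2\beta]$.*

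So the trained network does not need the non-robust features. We now show that training did need them. Let $\mathcal D^{-J}$ be $\mathcal D$ with $x_1,\dots,x_J$ set to zero. Thus $\mathcal D^{-P}$ is the fully purified distribution.

We use the following assumption, which Naor and Reingold (2004) derive from either the decisional Diffie–Hellman assumption or the hardness of factoring.

**Assumption (PRF).** There is a family of functions $\mathsf f_K:\{0,1\}^N\to\{0,1\}$, each computed by a fan-in-two circuit of depth $O(\log N)$, such that no polynomial-time oracle algorithm distinguishes a random $\mathsf f_K$ from a uniformly random function with non-negligible advantage.

**Theorem 4.3 (Deleting Non-robust Features Makes Robust Learning Hard).** *Fix $\epsilon$, the feature vectors and constant amplitudes $\beta_p=\beta$. A learner has access to $\mathcal D^{-J}$ and is evaluated by its robust accuracy on $\mathcal D$ or on $\mathcal D^{-J}$.*

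- *(a) Let $k=n=2$ and $J\le P$. There is a family of $2^J$ distributions with the following property. For every learner making fewer than $2^{J/4}-1$ statistical queries of tolerance $2^{-J/4}$, there is a valid oracle such that its robust accuracy is at most $1/2+2^{-J/4}$, with probability at least $1-2^{-J/4}$ over a random member of the family.*
- *(b) Assume (PRF), and let $k=5$, $n=2$. There is a polynomial $J(N)$ such that the following holds for every polynomial $P(N)\ge J(N)$. No polynomial-time learner that outputs a polynomial-time classifier attains expected robust accuracy $1/2+1/\operatorname{poly}(N)$ on all distributions with these parameters.*

Here $P$ can be much larger than $J$. In that case almost all non-robust features remain, and standard learning is still trivial.

**Theorem 4.4 (The Exact Attack Needs Exponential Time).** *Let $\eta_1=\sigma\min\{1,R\}/(32PL)$. On any distribution in Definition 2.2, run adversarial training with the exact attack and $\eta\le\eta_1$. Then $F^{(t)}$ has robust accuracy zero for every $t\le8^{P-1}\eta_1/\eta$.*

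The four theorems hold together. For example, take $\epsilon=1/4$, $M=64$, $\beta_p=\sigma=1$, $\tilde\eta=256P$ and $\eta=\min\{\eta_0,\eta_1\}$. On the distributions of Theorem 4.3(b) we obtain the following.

| Training data | Method | Expected robust accuracy |
|---|---|---|
| original | standard training | $0$ at all times |
| original | exact attack | $0$ for $8^{P-1}$ steps |
| purified | any polynomial-time algorithm | no noticeable advantage over $1/2$ |
| original | one-step attack | at least $1-\delta$ in $\operatorname{poly}(P,1/\delta)$ steps |

Finally, the positive result does not depend on exact gradients, provided we use nonnegative weights and a small $\ell_1$ penalty.

**Proposition 4.5 (Inexact Gradients).** *Let the $v_s$ be standard basis vectors and let $Q_p=I$. Replace the update by $W-\eta(\nabla_W\ell+E+\xi\mathbf 1\mathbf 1^\top)$, clipped entrywise to $[0,1]$. The error $E$ has entries in $[-\xi,\xi]$ and may depend arbitrarily on the current and past samples. For all $\xi$ below an inverse polynomial, Theorem 4.2 holds with probability at least $1-2\delta$.*

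## 5 Technique Overview: Learning Process Analysis

We first reduce the matrix dynamics to scalar dynamics. Put $f_{0,s}=u_s$, and $f_{p,s}=v_s$ for $p\ge1$. Put $o_{p,s}=Q_pf_{p,s}$ for $p<P$, and $o_{P,s}=e_s$. The weights will always have the form
$$A_{p,a}=\sum_s\theta_{p,a,s}\,o_{p,\pi_{p,a}(s)}\,o_{p-1,s}^\top,\qquad B_p=\sum_sb_{p,s}\,o_{p,s}f_{p,s}^\top+C_p,\tag{1}$$
where $C_pf_{p,s}=0$, $C_p^\top o_{p,s}=0$ and $\|C_p\|_2\le1$. Initially every $\theta_{p,a,s}$ and $b_{P,s}$ is $0$, and the other $b_{p,s}$ equal $\sigma$.

We call a pair $(\mathbf a,s_0)$ a *path*. Along a given path, write
$$\theta_p=\theta_{p,a_p,s_{p-1}},\qquad b_q=b_{q,s_q},\qquad G_q=\prod_{p>q}\theta_p,\qquad c_q=b_qG_q.$$
We call $c_q$ the *gain* of patch $q$. Set $\beta_0=1$, $R_0=\epsilon$, and $R_q=R$ for $q\ge1$.

**Lemma 5.1 (Feature Learning Iteration).** *Under all three algorithms, the weights keep the form (1), with scalars in $[-1,1]$. For every path and every input $X'$ whose gates select $\mathbf a$,*
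$$F_{s_P}(X')=\sum_{q=0}^Pc_q\langle f_{q,s_q},x'_q\rangle.\tag{2}$$
*The input used in a training step has patches $z_qf_{q,s_q}$, where*
$$z_q=\begin{cases}\beta_q&\text{in standard training},\\ \beta_q-\operatorname{clip}_{R_q}(\tilde\eta c_q)&\text{under the one-step attack},\\ \beta_q-R_q\operatorname{sign}(c_q)&\text{under the exact attack}.\end{cases}$$
*The gradient step changes only the $2P+1$ scalars on the sampled path. It adds to each such scalar $w$ the amount*
$$\eta\rho\sum_{q=0}^Pz_q\frac{\partial c_q}{\partial w},\qquad\text{where }\ \rho=\mathbf 1\Big[\sum_qz_qc_q<1\Big].\tag{3}$$
*The projection then clips each scalar to $[-1,1]$.*

### 5.1 Learning Process Analysis for Standard Training and the Exact Attack

In standard training, $b_1$ grows at least as fast as $\theta_1$. So the robust gain $c_0$ never exceeds the non-robust gain $c_1$.

Under the exact attack, every non-robust term in (3) pushes a nonzero $\theta_p$ toward zero. Only the robust term supports sustained growth, and it is a product of $P-1$ small numbers.

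### 5.2 Learning Process Analysis for One-Step Adversarial Training

Put
$$\kappa=\beta/\tilde\eta,\qquad\nu=\min\{\sigma,\kappa\},\qquad\Gamma=\nu\kappa\min\{1,\beta\}/8.$$
The condition on $\tilde\eta$ gives $\kappa\le1/16$ and $\tilde\eta\ge L$. Call a path *good* if
$$c_0\ge1-\gamma/2\qquad\text{and}\qquad\kappa/2\le c_q\le2\kappa\quad\text{for all }q\in[P].$$

On average, the attack pushes each non-robust gain toward $\kappa$. Once $c_{q+1}\ge\kappa/2$, we have $G_{q+1}\ge\kappa/2$, however many layers lie above. Each learned non-robust feature therefore keeps the gradient from vanishing at the next layer down, until the robust patch is reached.

**Lemma 5.2 (Invariants).** *If $\eta\le1/(P\tilde\eta)$, then at every time $t$:*

- *(a) all scalars lie in $[0,1]$, and they lie in $[0,2]$ before clipping;*
- *(b) $\rho=1$;*
- *(c) the event $\mathcal E_t=\{b_{q,s}\ge\nu/2\text{ for all }q<P\text{ and }s\in[k]\}$ fails with probability at most $4kPL^2\eta^2t/\nu^2$.*

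A layer-by-layer induction is awkward, because all layers move at once and paths share weights in arbitrary ways. We use a single potential instead. For $m>0$ and $w\ge0$, let
$$\phi_m(w)=\frac{w^2}2\log\frac wm-\frac{w^2-m^2}4\ \ge0,\qquad\text{so that}\quad\phi_m'(w)=w\log\frac wm .$$
This is a relative entropy in $w^2$, of the kind used by Horn and Jackson (1972) for mass-action kinetics. For $0<\lambda\le\min\{\kappa,\gamma\}/2$, define
$$\Phi=\sum_{p,a,s}\Big[\phi_1(\theta_{p,a,s})+\frac\lambda2(1-\theta_{p,a,s})^2\Big]+\sum_s\Big[\phi_1(b_{0,s})+\sum_{q=1}^{P-1}\phi_\kappa(b_{q,s})+\frac12(b_{P,s}-\kappa)^2\Big].$$

The entropy terms drift in the right direction on every path, but their drift vanishes when a gain is zero. The $\lambda$ term repairs this. It gains order $\lambda$ on a bad path and loses at most order $\lambda^2$ on any path.

**Lemma 5.3 (Every Bad Path Makes Progress).** *Fix scalars in $[0,1]$ and a path. Let $\eta V$ be the mean of the increment (3) over the amplitudes, with $\rho=1$, and let $D=-\langle\nabla\Phi,V\rangle$. Then $D\ge-P\tilde\eta\lambda^2$. If the path is not good and $b_q\ge\nu/2$ for all $q<P$, then*
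$$D\ge\lambda\Gamma-P\tilde\eta\lambda^2 .$$

Since $\Phi$ is nonnegative and starts at polynomial size, bad paths must be rare. Complete proofs are in the appendix.

## 6 Conclusion, Limitations and Future Works

We have shown that adversarial training can do more than remove non-robust features. It can use them to learn a robust classifier that is otherwise computationally out of reach. Purifying the data, or solving the inner problem exactly, can therefore make robust learning intractable.

These are separations in a stylized model, and we make no empirical claim about natural images. The gates are fixed, the loss is one-versus-all, and the polynomial in Theorem 4.2 has large degree. We tolerate only inverse-polynomial gradient errors, and only in the variant of Proposition 4.5. Theorem 4.3 holds for all architectures, but Theorems 4.1 and 4.4 concern our learner, and the latter assumes a small learning rate and the objective $-F_y$. It remains open whether the same separation holds for ReLU networks trained with cross-entropy.

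## References

- Z. Allen-Zhu and Y. Li. Feature purification: How adversarial training performs robust deep learning. FOCS, 2021.
- D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. JCSS, 1989.
- S. Bubeck, Y. T. Lee, E. Price and I. Razenshteyn. Adversarial examples from computational constraints. ICML, 2019.
- Z. Charles, S. Rajput, S. Wright and D. Papailiopoulos. Convergence and margin of adversarial training on separable data. arXiv:1905.09209, 2019.
- A. Degwekar, P. Nakkiran and V. Vaikuntanathan. Computational limitations in robust classification and win-win results. COLT, 2019.
- Y. Deng, Y. Choi and S. Shieber. From explicit CoT to implicit CoT: Learning to internalize CoT step by step. arXiv:2405.14838, 2024.
- J. Foerster et al. Input switched affine networks: An RNN architecture designed for interpretability. ICML, 2017.
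- R. Gao et al. Convergence of adversarial training in overparametrized neural networks. NeurIPS, 2019.
- I. Goodfellow, J. Shlens and C. Szegedy. Explaining and harnessing adversarial examples. ICLR, 2015.
- F. Horn and R. Jackson. General mass action kinetics. Arch. Rational Mech. Anal., 1972.
- Y. Huang et al. Transformers provably learn to internalize chain-of-thought. arXiv:2605.28600, 2026.
- A. Ilyas et al. Adversarial examples are not bugs, they are features. NeurIPS, 2019.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
- M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. JACM, 1994.
- B. Li and Y. Li. Adversarial training can provably improve robustness: Theoretical analysis of feature learning process under structured data. ICLR, 2025. arXiv:2410.08503.
- C. Lyu, K. Huang and H.-N. Liang. A unified gradient regularization family for adversarial examples. ICDM, 2015.
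- A. Madry et al. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.
- J. Miller and M. Hardt. Stable recurrent models. ICLR, 2019.
- M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. JACM, 2004.
- C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.
- N. Tsilivis, N. Joshi, M. Medvedev, J. Kempe and N. Srebro. Learning through internalization. arXiv:2606.20937, 2026.
- D. Tsipras et al. Robustness may be at odds with accuracy. ICLR, 2019.
- Y. Wang et al. On the convergence and robustness of adversarial training. ICML, 2019.
- Z. Wang, E. Nichani et al. Learning compositional functions with transformers from easy-to-hard data. arXiv:2505.23683, 2025.
- N. Wies, Y. Levine and A. Shashua. Sub-task decomposition enables learning in sequence to sequence tasks. ICLR, 2023.
- J. Zhang et al. Attacks which do not kill training make adversarial learning stronger. ICML, 2020.

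## Appendix A: Detailed Proofs for Section 5

### A.1 Weight Decomposition (Lemma 5.1)

The form (1) holds at initialization. Suppose it holds at some step. For each $p$, the vectors $o_{p,s}$ are orthonormal. Since $\pi_{p,a_p}$ is a bijection,
$$A_{p,a_p}^\top o_{p,s_p}=\theta_p\,o_{p-1,s_{p-1}},\qquad B_p^\top o_{p,s_p}=b_pf_{p,s_p}.$$
Backpropagating from $e_{s_P}=o_{P,s_P}$ gives
$$\nabla_{h_q}F_{s_P}=G_qo_{q,s_q},\qquad\nabla_{x_q}F_{s_P}=c_qf_{q,s_q}.$$
The network is linear in the patches, so (2) follows.

The gradient in the context coordinates is zero. The nonzero entries of $f_{q,s}$ all have magnitude $\epsilon/R_q$. So clipping or taking signs gives a multiple of $f_{q,s_q}$, with the stated value of $z_q$.

At any input with patches $z_qf_{q,s_q}$, the forward pass gives
$$h_p=H_po_{p,s_p},\qquad H_p=\sum_{q\le p}z_qb_q\theta_{q+1}\cdots\theta_p .$$
In particular,
$$F=\Big(\sum_qz_qc_q\Big)e_y.\tag{4}$$
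Hence $-\nabla_F\ell=\rho e_y$, and
$$-\nabla_{B_q}\ell=\rho G_qz_q\,o_{q,s_q}f_{q,s_q}^\top,\qquad-\nabla_{A_{p,a_p}}\ell=\rho G_pH_{p-1}\,o_{p,s_p}o_{p-1,s_{p-1}}^\top .$$
All other gradients vanish. This is (3).

Weight decay rescales all terms of (1). The nonzero singular values in (1) are the absolute values of the scalars, together with those of $C_p$. So the projection clips the scalars and preserves the form. ∎

### A.2 Invariants (Lemma 5.2)

**(a)** Suppose all scalars lie in $[0,1]$. A scalar $w$ on the path is a factor of at most $P$ gains. For each of them, $0\le c_q\le w$ and $0\le\partial c_q/\partial w\le1$. Also $z_q\ge-\tilde\eta c_q$ and $|z_q|\le L$. So the increment is at least $-\eta P\tilde\eta w\ge-w$, and its magnitude is at most $\eta PL\le1$.

**(b)** If $\tilde\eta c_0\ge\epsilon$, then $z_0c_0\le1-\epsilon$. Otherwise $z_0c_0\le\epsilon/\tilde\eta\le1-\epsilon$.

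Now let $q\ge1$. If the attack is clipped, then $z_qc_q\le0$. Otherwise
$$z_qc_q=(\beta_q-\tilde\eta c_q)c_q\le\frac{\beta_q^2}{4\tilde\eta}\le\frac{R^2}{16\tilde\eta}.$$
Thus $\sum_qz_qc_q\le1-\epsilon+PR^2/(16\tilde\eta)<1$.

**(c)** Fix $q<P$ and $s$, and let $Y=(\nu-b_{q,s})_+^2$. Initially $Y=0$. Suppose $b_{q,s}<\nu$. On every path through this scalar we have $c_q<\kappa$, so the mean of $z_q$ is positive. Hence the mean increment of $b_{q,s}$ is nonnegative.

The function $(\nu-b)_+^2$ has a $2$-Lipschitz derivative, which is negative for $b<\nu$ and zero otherwise. Increments of $b_{q,s}$ have magnitude at most $\eta L$, and clipping at $1$ does not change $Y$. Therefore $\mathbb EY_{t+1}\le\mathbb EY_t+\eta^2L^2$. Markov's inequality gives
$$\Pr[b_{q,s}<\nu/2\text{ at time }t]\le4t\eta^2L^2/\nu^2 .$$
A union bound over the $kP$ scalars finishes the proof. ∎

### A.3 Progress on Bad Paths (Lemma 5.3)

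Let $\bar z_q$ be the mean of $z_q$ given the path. Then $\bar z_0\ge1/2$. For $q\ge1$, we have $\bar z_q=\beta-\min\{R,\tilde\eta c_q\}$. Since $R\ge2\beta$:

- $\bar z_q$ has the sign of $\kappa-c_q$, and $|\bar z_q|\le\tilde\eta|c_q-\kappa|$;
- $\bar z_q\ge\beta/2$ if $c_q\le\kappa/2$;
- $\bar z_q\le-\beta$ if $c_q\ge2\kappa$.

Put $m_0=1$, and $m_q=\kappa$ for $q\ge1$. Every factor $w$ of $c_q$ satisfies $w\,\partial c_q/\partial w=c_q$, and the logarithms of the factors add. Hence $D=\sum_{q=0}^PD_q$, where
$$D_P=\bar z_P(\kappa-c_P),\qquad D_q=\bar z_q\Big[c_q\log\frac{m_q}{c_q}+\lambda S_q\Big]\quad(q<P),$$
$$S_q=b_q\sum_{p>q}(1-\theta_p)\prod_{p'>q,\ p'\ne p}\theta_{p'}.$$
When $c_q=0$ the logarithmic term is zero, since $\phi_m'(0)=0$.

The sum in $S_q$ is the probability that exactly one of some independent trials fails, where the success probabilities are the $\theta_p$. Keeping only the term $p=q+1$ gives a lower bound. So
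$$0\le b_qG_{q+1}-c_q\le S_q\le1.\tag{5}$$

**A bound on every path.** We have $D_q\ge0$ if $q\in\{0,P\}$ or $c_q\le\kappa$. In the remaining case, (5) and the inequality $c\log(c/\kappa)\ge c-\kappa$ give
$$D_q\ge|\bar z_q|\,(c_q-\kappa-\lambda).\tag{6}$$
The right side is negative only if $c_q-\kappa<\lambda$, and then $|\bar z_q|\le\tilde\eta\lambda$. So $D_q\ge-\tilde\eta\lambda^2$. This proves the first claim.

**A bound on bad paths.** It suffices to find one $q$ with $D_q\ge\lambda\Gamma$. There are three cases.

*Case 1: $c_q>2\kappa$ for some $q\ge1$.* By (6), or by the formula for $D_P$, we get $D_q\ge\beta\kappa/2\ge\lambda\Gamma$.

*Case 2: $c_P<\kappa/2$.* Then $D_P\ge\beta\kappa/4\ge\lambda\Gamma$.

*Case 3: neither holds.* Let $q<P$ be the largest index at which the lower bound in the definition of a good path fails. Then $G_{q+1}\ge c_{q+1}\ge\kappa/2$. Also $c_q\le(1-\gamma/2)m_q$, so
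$$c_q\log(m_q/c_q)\ge\gamma c_q/2\ge\lambda c_q .$$
Using (5),
$$D_q\ge\bar z_q\,\lambda\,b_qG_{q+1}\ge\frac{\min\{1,\beta\}}2\cdot\lambda\cdot\frac\nu2\cdot\frac\kappa2=\lambda\Gamma.\qquad∎$$

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 4.1

All $z_q$ are positive, so by (3) all scalars stay nonnegative. When label $y$ first appears, $F_y=0$ and so $\rho=1$. After that step $b_{P,y}$ is positive, and it stays positive. By (4), every clean input with this label is then classified correctly.

We claim that $\theta_{1,a,s}\le b_{1,\pi_{1,a}(s)}$ at all times. This holds initially. Whenever the left side receives an increment $\eta\rho G_1b_0$, the right side receives $\eta\rho G_1\beta_1$. The latter is at least as large, because $b_0\le1\le\beta_1$. All other increments of the right side are nonnegative. Weight decay and clipping preserve the order, so the claim follows.

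Thus $c_0=b_0\theta_1G_1\le c_1$ on every path. Negating $x_1,\dots,x_P$ is a perturbation of norm $\max_p2\beta_p/\sqrt M\le\epsilon$. By (4), it gives $F_j=0$ for $j\ne y$, and
$$F_y=c_0-\sum_{q\ge1}\beta_qc_q\le-c_P\le0 .$$
The last inequality is strict once $y$ has been seen. ∎

### B.2 Proof of Theorem 4.2

**Step 1: Bad paths are rare.** View $\Phi$ as a sum of one-variable functions, one for each of at most $3knP$ scalars. Since $\kappa\le1/16$, each of these functions has the following properties:

- it is at most $1/\kappa$ and is $(1/\kappa)$-Lipschitz on $[0,1]$;
- it is nondecreasing on $[1,2]$, so clipping does not increase it;
- it is $C^1$ on $[0,2]$, with second derivative at most $2+\log(2/\kappa)\le1/\kappa$ on $(0,2]$.

In particular $\Phi_0\le3knP/\kappa$. A step changes $2P+1$ scalars, each by at most $\eta PL$. Let $\mathcal B_t$ be the event that the fresh path drawn at time $t$ is not good for $F^{(t)}$. Taylor's inequality, Lemma 5.2(a,b) and Lemma 5.3 give
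$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t-\eta\lambda\Gamma\Pr[\mathcal B_t\cap\mathcal E_t]+\eta P\tilde\eta\lambda^2+\frac{2\eta^2P^3L^2}\kappa.\tag{7}$$
Sum over $t<T$, and use $\Phi_T\ge0$ and Lemma 5.2(c):
$$\frac1T\sum_{t<T}\Pr[\mathcal B_t]\le\frac{3knP}{\kappa\lambda\Gamma\eta T}+\frac{P\tilde\eta\lambda}\Gamma+\frac{2P^3L^2\eta}{\kappa\lambda\Gamma}+\frac{4kPL^2\eta^2T}{\nu^2}.\tag{8}$$

Put $\zeta=\delta/(4k)$, and choose
$$\lambda=\frac{\zeta\Gamma}{P\tilde\eta},\qquad T_0=\frac{3knP}{\zeta\kappa\lambda\Gamma},\qquad\eta_0=\min\Big\{\frac1{P\tilde\eta},\ \frac{\zeta\kappa\lambda\Gamma}{2P^3L^2},\ \frac{\zeta\nu^2}{8kPL^2T_0}\Big\}.$$
We have $\lambda\le\min\{\kappa,\gamma\}/2$, because $\Gamma\le\kappa/8$ and $1/\tilde\eta\le\gamma/8$. Since $L\le\tilde\eta$, both $T_0$ and $1/\eta_0$ are polynomially bounded as claimed. Finally $T_0\le\eta T\le2T_0$, so each term on the right of (8) is at most $\zeta$.

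Thus a fresh path is bad for $F^{(\tau)}$ with probability at most $\delta/k$.

**Step 2: Good paths give robustness.** Exactly $k$ paths share the contexts of the test point, one ending at each class. Since $s_0$ is uniform and independent of the contexts, the expected number of bad paths among them is at most $\delta$. Assume that all $k$ are good.

The transitions are permutations, so these paths occupy distinct states at every position. Hence the clean patches contribute nothing to $F_j$ in (2) when $j\ne y$. For every $\|\Delta\|_\infty\le\epsilon$,
$$F_y(X+\Delta)\ge(1-\epsilon)(1-\gamma/2)-2\kappa RP,\qquad F_j(X+\Delta)\le\epsilon+2\kappa RP .$$
The margin is therefore at least
$$\frac\gamma2-4\kappa RP\ \ge\ \frac\gamma2-\frac{2PR^2}{\tilde\eta}\ \ge\ \frac\gamma4 .$$

We used only that the amplitudes of the test point are nonnegative, so the same bound holds at $X^\circ$. Finally, (2) gives $\tilde\eta\nabla_{x_q}F_y=\tilde\eta c_qv_{s_q}$, and $\tilde\eta c_q\in[\beta/2,2\beta]$ on a good path. ∎

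### B.3 Proof of Theorem 4.3

Take $\pi_{p,a}$ to be the identity for $p>J$. Every remaining non-robust patch then equals $\beta v_y$. So a sample from $\mathcal D^{-J}$ is a known function of $(\mathbf a,s_0,y)$.

Under both $\mathcal D$ and $\mathcal D^{-J}$, the purified input lies in the perturbation ball. The robust accuracy of any classifier $h$ is therefore at most $\Pr[h(X^\circ)=y]$. We bound this probability.

**(a)** Identify contexts and states with bits, and let the contexts be uniform. For each $S\subseteq[J]$, let step $p$ add $a_p$ modulo $2$ if $p\in S$, and do nothing otherwise. Then
$$(-1)^{y+s_0}=\chi_S(\mathbf a):=(-1)^{\sum_{p\in S}a_p}.$$

A statistical query asks for the mean of a $[-1,1]$-valued function of the sample, up to the tolerance. Write this function as
$$\psi_0(\mathbf a,s_0)+(-1)^{y+s_0}\psi_1(\mathbf a,s_0),\qquad|\psi_1|\le1 .$$
Its mean is $\mathbb E\psi_0+\mathbb E[\chi_S\psi_1]$. By Bessel's inequality, the second term exceeds $2^{-J/4}$ in magnitude for at most $2^{J/2}$ sets $S$.

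Fix the learner's random choices, and consider the run in which each query is answered by $\mathbb E\psi_0$. This run does not depend on $S$. Treat $\mathbf 1[h(X^\circ)=y]$ as one more query, for which $\psi_0\le1/2$. Outside a collection of at most $2^{3J/4}$ sets, all the answers are valid and the accuracy is at most $1/2+2^{-J/4}$.

**(b)** We use Barrington's theorem (1989). Fix a five-cycle $\varsigma$. For each fan-in-two circuit of depth $H$, there is a sequence of at most $4^H$ instructions, each selecting a permutation of $[5]$ according to one input bit. The product of the selected permutations is $\varsigma$ if the circuit outputs $1$, and the identity otherwise.

Apply this to $\mathsf f_K$, with a depth bound $H=O(\log N)$ common to all keys. Insert identity instructions so that step $p$ reads bit $p\bmod N$. The length becomes $J=N4^H=\operatorname{poly}(N)$. Let $\omega\in\{0,1\}^N$ be uniform and put $a_p=\omega_{p\bmod N}$. This defines an instance of Definition 2.2 with
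$$y=\varsigma^{\mathsf f_K(\omega)}(s_0).$$

Given an oracle $\mathsf f$, generate training samples by this formula and run the learner. Accept if its classifier is correct on a fresh purified sample. If $\mathsf f=\mathsf f_K$, the acceptance probability is at least the expected robust accuracy.

If $\mathsf f$ is uniformly random, the test string $\omega$ is new except with negligible probability. The test label is then uniform on the two distinct values $s_0$ and $\varsigma(s_0)$, given everything the learner and classifier see. So the acceptance probability is at most $1/2$ plus a negligible term. An inverse-polynomial advantage would contradict (PRF). ∎

### B.4 Proof of Theorem 4.4

Let $r=\sigma\min\{1,R\}/8$, so that $\eta_1=r/(4PL)$. Under the exact attack,
$$|z_q|\le2L,\qquad z_0c_0\le|c_0|,\qquad z_qc_q\le-\tfrac R2|c_q|\quad(q\ge1).\tag{9}$$
Put $\varepsilon_t=2\eta tLr^{P-1}$. Since $r\le1/8$, we have $\varepsilon_t\le2\eta_1L\le r/2$ throughout the stated time range. We prove by induction that
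$$|\theta_{p,a,s}|\le r/2+\varepsilon_t\le r,\qquad|b_{1,s}-\sigma|\le\varepsilon_t\le\sigma/2 .$$

Both bounds hold initially. Split the increment (3) of $\theta_p$ into the term with $q=0$ and the sum $U$ of the other terms. By (9),
$$\theta_pU=\eta\rho\sum_{1\le q<p}z_qc_q\le0,\qquad|U|\le2\eta PL\le r/2 .$$
Hence $|\theta_p+U|\le\max\{|\theta_p|,r/2\}$.

The term with $q=0$ contains $P-1$ factors $\theta$, and so does the increment of $b_1$. Each therefore has magnitude at most $2\eta Lr^{P-1}$. Clipping preserves the bounds, which completes the induction.

On every path we now have $|c_0|\le r|G_1|$ and $|c_1|\ge\sigma|G_1|/2$. Apply the exact attack to any test point. By (4) and (9), $F_j=0$ for $j\ne y$, while
$$F_y\le(r-R\sigma/4)\,|G_1|\le0 .$$
So the network is not robustly correct at any test point. ∎

### B.5 Proof of Proposition 4.5

All the vectors $o_{p,s}$ and $f_{p,s}$ are now standard basis vectors, so the scalars in (1) are matrix entries. Every other entry has zero exact gradient and receives a nonpositive increment. Those that start at zero stay at zero, and each $C_p$ stays diagonal. Hence the form (1) persists.

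After each step, every scalar lies in $[0,1]$ and is within $2\eta\xi$ of the value that the exact update would have produced from the same state. Lemma 5.2(b) and Lemma 5.3 therefore still apply.

By the Lipschitz bounds in B.2, the right side of (7) grows by at most $6knP\eta\xi/\kappa$. In Lemma 5.2(c), the function $(\nu-b)_+^2$ is $2$-Lipschitz on $[0,1]$, so $\mathbb EY$ grows by at most a further $4\eta\xi$ per step. Since $\eta T\le2T_0$, the right side of (8) grows by at most
$$\xi\Big(\frac{6knP}{\kappa\lambda\Gamma}+\frac{32kPT_0}{\nu^2}\Big).$$
This is at most $\delta/k$ for all $\xi$ below an inverse polynomial. Step 2 of B.2 then gives the result with $2\delta$ in place of $\delta$. ∎
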